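\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\EF}{\ensuremath{\mathsf{EF1}}}

\title{Restoring and Reconfiguring EF1 for All Monotone Valuations\\ by Rotating Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an allocation of indivisible items becomes unfair, one would like to repair it step by step without creating new unfairness. Chandramouleeswaran, Nimbhorkar and Rathi formalized this task for \emph{envy-freeness up to one item} (\EF). They showed that single-item transfers suffice for identical monotone valuations, and that for general monotone valuations it is PSPACE-complete to decide whether they do. They asked for the simplest operations that always work. We show that one further operation is enough: a \emph{rotation}, in which some agents pass their intact bundles around a cycle.

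Consider $n$ agents with arbitrary monotone valuations over $m$ items, all goods or all chores. First, every allocation can be made \EF\ by transfers and rotations so that no agent's \EF-envy towards any bundle ever increases. If only one agent has \EF-envy initially, at most $m$ transfers are needed. Second, any two \EF\ allocations are joined by polynomially many transfers, exchanges and rotations, with every intermediate allocation complete and \EF. Both sequences can be computed in polynomial time from value queries.

A rotation can involve many agents and many items. This cannot be avoided: even for additive valuations over goods, every step that increases no agent's \EF-envy may have to involve all agents, or change the owners of $\Omega(m)$ items.
\end{abstract}

\tableofcontents

\section{Introduction}

Envy-freeness up to one item (\EF) \cite{LMMS,Budish} is a standard fairness guarantee for indivisible items, in large part because it can always be met. For arbitrary monotone valuations, an \EF\ allocation exists and can be found in polynomial time, both for goods \cite{LMMS} and for chores \cite{BSV}.

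These algorithms start from empty bundles. Often an allocation is already in place and must be changed while it is in use. In the \emph{restoration} problem of Chandramouleeswaran, Nimbhorkar and Rathi \cite{CNR}, the current allocation is unfair, perhaps because an agent has arrived or an item has been lost. The goal is to reach some \EF\ allocation by steps that create no new \EF-envy. In the \emph{reconfiguration} problem of Igarashi, Kamiyama, Suksompong and Yuen \cite{IKSY}, the goal is to get from one \EF\ allocation to another without ever violating \EF.

For both problems, the known guarantees cover only narrow classes of valuations. Restoration by transfers is always possible for identical monotone valuations and for binary orientations of multigraphs. For monotone valuations in general it can fail and is PSPACE-complete to decide, even if exchanges are allowed and only one agent is unhappy \cite{CNR}. Reconfiguration by exchanges can fail for two additive agents, and is PSPACE-complete to decide in general \cite{IKSY}. With transfers as well, it is always possible for identical additive valuations, but can fail for binary ones \cite{FS}. The concluding question of \cite{CNR} is which simple operations have to be permitted for restoration to succeed.

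\paragraph{Our Contribution:}
We answer this question for all monotone valuations, over goods or over chores. The operation to add is the \emph{rotation} of bundles along a cycle of agents. It changes who holds each bundle, but leaves the bundles themselves intact.

\begin{enumerate}
\item In Section~\ref{sec:restore}, we restore \EF\ from any allocation in polynomial time, by transfers and rotations that never increase an agent's \EF-envy towards any bundle (Theorem~\ref{thm:restore}). With one unhappy agent we make at most $m$ transfers, which is the bound obtained in \cite{CNR} for identical valuations.
\item In Section~\ref{sec:connect}, we prove that transfers, exchanges and rotations connect the entire set of \EF\ allocations, with polynomial diameter (Theorem~\ref{thm:connect}). In particular, the partitions that admit an \EF\ assignment to the agents are connected by transfers and exchanges alone.
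\item In Section~\ref{sec:lower}, we show that operations involving boundedly many agents, or $o(m)$ items, cannot replace rotations, even for additive goods. Nor can rotations be restricted to envy cycles (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Without rotations & With rotations\\
\midrule
Restoration & can fail; PSPACE-complete \cite{CNR} & always possible (Theorem~\ref{thm:restore})\\
Reconfiguration & can fail, even for binary additive goods \cite{FS} & always possible (Theorem~\ref{thm:connect})\\
\bottomrule
\end{tabular}
\caption{Monotone valuations. The new results hold for goods and for chores, in polynomial time.}
\end{table}

\paragraph{Further Related Work:}
Several papers measure the distance from a given allocation to a fair one without constraining the intermediate allocations \cite{YIKS,BDIJPS,KPKP}. Others design allocations that are cheap to update later \cite{HPPZ,MAK}. Frank and Suksompong \cite{FS} obtain reconfiguration paths for allocations produced by recursively balanced picking sequences. They also show that, under exchanges, relaxing \EF\ to $\mathsf{EF}k$ for a fixed $k$ does not guarantee a path.

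Our proofs build on classical ideas. Envy-cycle elimination is due to Lipton et al.\ \cite{LMMS}. The rotation in Lemma~\ref{lem:mark} is a top trading cycle \cite{SS}, which Bhaskar, Sricharan and Vaish \cite{BSV} used to allocate chores. Making an overdemanded set of objects less attractive until an augmenting path appears is the principle behind ascending auctions \cite{DGS} and perturbation arguments for fair division with money \cite{ADG}. Graphs of acceptable bundles with many perfect matchings also underlie fair division with a secretive agent \cite{ABR}. Our setting has no money, so whatever is removed from one bundle must be placed in another.

\section{Notation and Preliminaries}

There are $n\ge2$ agents and $m$ items. We write $S+g$ and $S-g$ for adding and deleting an item. Agent $i$ has a valuation $v_i$ with $v_i(\emptyset)=0$, accessed by value queries. The instance is \emph{monotone} if all $v_i$ are nondecreasing under inclusion (the items are \emph{goods}), or all are nonincreasing (the items are \emph{chores}).

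We keep track of bundles and owners separately. A \emph{division} $Y=(Y_1,\dots,Y_n)$ places disjoint bundles in $n$ \emph{slots}, and is \emph{complete} if it uses every item. An \emph{assignment} $\sigma$ is a bijection from agents to slots; agent $i$ \emph{owns} slot $\sigma(i)$. An \emph{allocation} is a pair $(Y,\sigma)$. We write $Y[c+g]$ for $Y$ with $g$ added to slot $c$, and $Y-g$ for $Y$ with $g$ deleted.

The \emph{lower value} $\ell_i(S)$ and the \emph{upper value} $u_i(S)$ are the minimum and the maximum of $v_i$ over the sets obtained from $S$ by deleting at most one item. Thus $u_i=v_i$ for goods, and $\ell_i=v_i$ for chores.

\begin{definition}[\EF-envy]
In $(Y,\sigma)$, the \emph{\EF-envy} of agent $i$ towards slot $j$ is $\max\{0,\ell_i(Y_j)-u_i(Y_{\sigma(i)})\}$. Let
\[
\theta_i(Y)=\max_j \ell_i(Y_j).
\]
Agent $i$ is \emph{happy} if $u_i(Y_{\sigma(i)})\ge\theta_i(Y)$. The allocation is \EF\ if all agents are happy, and \emph{near-\EF} if exactly one is not.
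\end{definition}

This is the usual notion of \EF, both for goods and for chores. We use the following inequalities throughout.

\begin{lemma}\label{lem:interlace}
If $T$ is obtained from $S$ by adding a good or deleting a chore, then
\[
\ell_i(S)\le \ell_i(T)\le u_i(S)\le u_i(T).
\]
\end{lemma}
\begin{proof}
Let $T=S+g$ for a good $g$. Then $\ell_i(T)\le v_i(S)\le u_i(S)$. Deleting $g$ turns each set considered for $T$ into a set considered for $S$, of no larger value. Adding $g$ turns each set considered for $S$ into a set considered for $T$, of no smaller value. This gives the outer inequalities. For a chore, apply the same argument to $-v_i$.
\end{proof}

We say that $i$ \emph{envies} slot $j$ if $u_i(Y_j)>u_i(Y_{\sigma(i)})$. To \emph{eliminate envy cycles} among a set of agents, repeatedly find a cycle of them in which each envies the next one's slot, and give each the slot she envies \cite{LMMS}. Each agent improves fewer than $n$ times. At the end, some slot owned by these agents is envied by none of them.

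\begin{definition}[Acceptability graph]
For thresholds $t\in\mathbb R^n$, the bipartite graph $H(Y,t)$ joins agent $i$ to slot $j$ if $u_i(Y_j)\ge t_i$.
\end{definition}

The \EF\ assignments of $Y$ are exactly the perfect matchings of $H(Y,\theta(Y))$. Inequalities and maxima of vectors are taken coordinatewise.

\section{Our Problem and Contribution}

\subsection{Problem Setup}

\begin{definition}[Operations]
A \emph{transfer} moves one item to another slot, and an \emph{exchange} interchanges two items in different slots. Both keep the assignment fixed. A \emph{rotation} keeps the division fixed and cyclically permutes the slots of some agents. An operation is \emph{valid} if it does not increase the \EF-envy of any agent towards any slot.
\end{definition}

For transfers, this is exactly the definition of validity in \cite{CNR}. A rotation is valid if and only if every agent whose upper value for her own bundle decreases is happy afterwards. Note that existing \EF-envy follows a bundle to its new owner. Under valid operations, a happy agent stays happy.

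Any two \EF\ assignments of one division are joined, through \EF\ assignments, by at most $n/2$ rotations. Indeed, they differ by disjoint cycles, and an agent's happiness depends only on the division and her own slot.

\subsection{Our Main Results}

\begin{theorem}\label{thm:restore}
Given a monotone instance and a complete allocation with $k$ unhappy agents, one can compute in polynomial time a sequence of valid transfers and valid rotations that ends in an \EF\ allocation. It contains at most $k(n-1)m$ transfers. If $k=1$, no item is transferred twice, so there are at most $m$ transfers.
\end{theorem}

For goods, the last bound applies whenever an \EF\ allocation is disturbed by one agent arriving, losing items, or changing her valuation.

\begin{theorem}\label{thm:connect}
In a monotone instance, any two complete \EF\ allocations are joined by a sequence of transfers, exchanges and rotations in which every allocation is complete and \EF. Such a sequence, with $O(n^2m^2(n+m))$ transfers and exchanges, can be computed in polynomial time.
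\end{theorem}

Exchanges are needed here. If two agents additively value four goods at $1$ each, then no transfer preserves \EF, and rotations do not change the bundles.

Our lower bounds hold under a weaker requirement than validity. Call any change from one complete allocation to another \emph{safe} if some item changes owner and no agent's largest \EF-envy increases.

\begin{theorem}\label{thm:lower}
The following hold for additive valuations over goods.
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge2$, there is an instance with a near-\EF\ allocation from which every safe change alters the bundles of all $n$ agents.
\item For every $m\ge10$, there is a three-agent instance with a near-\EF\ allocation from which every safe change alters the owners of at least $(m-1)/4$ items. The only safe rotation lowers the utility of an agent and passes an \EF-envied bundle to a new owner.
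\end{enumerate}
\end{theorem}

\section{EF1-Restoration for Monotone Valuations}\label{sec:restore}

We grow a set of slots that an unhappy agent can reach along a chain of willing agents. Items are moved across the boundary of this set until it contains her own slot, and then a rotation makes her happy. The difficulty is to worsen a bundle in the set without making the set shrink. Section~\ref{sec:matching} shows how to choose that bundle.

\subsection{Two Lemmas on Matchings}\label{sec:matching}

Let $H$ be a bipartite graph between agents and slots, with a perfect matching $\sigma$. Draw an arc $j\to j'$ if the owner of $j$ is adjacent to $j'$. \emph{Reachability} refers to this digraph, and every slot is reachable from itself. A set $D$ of slots is \emph{closed} if no arc leaves it. We call the owners of slots in $D$ \emph{inside} agents, and the others \emph{outside} agents.

\begin{lemma}\label{lem:reach}
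\begin{enumerate}[label=(\roman*)]
\item The closed sets, their inside agents, and reachability do not depend on $\sigma$.
\item If agent $a$ is adjacent to $s$ and $\sigma(a)$ is reachable from $s$, then at most one rotation, among slots reachable from $s$, gives a perfect matching in which $a$ owns $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The $|D|$ inside agents of a closed set have all their neighbors in $D$, so every perfect matching maps them onto $D$. The slots reachable from $s$ form the smallest closed set containing $s$.

(ii) Take a simple path from $s$ to $\sigma(a)$. Move every owner on it other than $a$ one step forward, and give $s$ to $a$.
\end{proof}

\begin{lemma}\label{lem:mark}
Suppose that every agent \emph{marks} one adjacent slot, and let $s$ be a slot. One can efficiently find a slot $d$ and a perfect matching $\sigma'$ with the following properties.
\begin{enumerate}[label=(\roman*)]
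\item The matching $\sigma'$ arises from $\sigma$ by at most one rotation, among slots reachable from $s$, in which every participant receives the slot she marks. Under $\sigma'$, the owner of $d$ marks $d$.
\item Either $d=s$, or two different agents mark $d$.
\item Let $H'$ be $H$ without the edges from $d$ to agents who do not mark it. Then $d$ is reachable from $s$ in $H'$. For every set $S\ni s$, all slots reachable from $S$ in $H$ are reachable from $(S\setminus\{d\})\cup\{s\}$ in $H'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j_0=s$, and let $j_{r+1}$ be the slot marked by the owner of $j_r$. Let $j_q=j_p$, with $p<q$, be the first repetition, and put $d=j_p$. For $p\le r<q$, give $j_{r+1}$ to the owner of $j_r$. This defines $\sigma'$ and proves (i). If $p>0$, the original owners of $j_{p-1}$ and $j_{q-1}$ both mark $d$, which proves (ii).

By (i), $\sigma'$ is a perfect matching of $H'$. The path $j_0\to\dots\to j_p$ is present for $(H',\sigma')$, since the owners of $j_0,\dots,j_{p-1}$ have not moved and the path uses only marked edges. The digraphs of $(H,\sigma')$ and $(H',\sigma')$ differ only in arcs entering $d$. Hence a simple path from $S$ in the former survives if it avoids $d$. If it visits $d$, replace its part up to $d$ by $j_0\to\dots\to j_p$.
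\end{proof}

In the \emph{standard marking} for $Y$, agent $i$ marks a slot $j$ with $\ell_i(Y_j)=\theta_i(Y)$. By Lemma~\ref{lem:interlace}, her upper value for this slot remains at least $\theta_i(Y)$ after it loses any one good or gains any one chore.

\subsection{The Algorithm}

\paragraph{Algorithm 1.}
While the current allocation $(X,\sigma)$ is not \EF, let $a$ be the unhappy agent of smallest index, and do the following.
\begin{enumerate}
\item Put $t_i=\min\{\theta_i(X),u_i(X_{\sigma(i)})\}$ and $H=H(X,t)$, so that $\sigma$ is a perfect matching of $H$. Let $S=\{j: u_a(X_j)\ge\theta_a(X)\}$, and let $D$ be the set of slots reachable from $S$.
\item If $\sigma(a)\in D$, use Lemma~\ref{lem:reach} to give $a$ a slot in $S$, and start the next iteration.
\item Apply Lemma~\ref{lem:mark} with the standard marking, taking $s\in S$ to be the slot marked by $a$. Perform its rotation, and let $d\in D$ be the slot it returns.
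\item Eliminate envy cycles among the outside agents. Then follow envy backwards from the slot of $a$, through outside agents, to a slot $c\notin D$ that no outside agent envies.
\item Transfer any good from $d$ to $c$, or any chore from $c$ to $d$.
\end{enumerate}
Below, $X'$ denotes the division after Step 5.

\begin{lemma}\label{lem:valid}
Step 5 can always be performed, and every operation of Algorithm 1 is valid.
\end{lemma}
\begin{proof}
The rotations in Steps 2 and 3 give each participant upper value at least $t_i$, so they are valid. Those in Step 4 only raise upper values.

Since $D$ is closed and $c\notin D$, every inside agent $i$ satisfies
\begin{equation}\label{eq:inside}
u_i(X_c)<t_i\le\theta_i(X).
\end{equation}
For the owner $o$ of $d$, this gives $u_o(X_c)<\ell_o(X_d)$. If $X_d$ contained no good and $X_c$ no chore, we would have $\ell_o(X_d)\le0\le u_o(X_c)$. Hence there is an item to transfer.

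The only slot whose lower value can rise is $c$, and $\ell_i(X'_c)\le u_i(X_c)$ for all $i$. By \eqref{eq:inside}, $\theta_i(X')\le\theta_i(X)$ for every inside agent. Since $u_o(X'_d)\ge\ell_o(X_d)=\theta_o(X)$, agent $o$ is happy after the transfer.

No other agent's upper value for her own bundle falls. None of them envies $c$ before the transfer, by Step 4 and \eqref{eq:inside}, so none has \EF-envy towards $c$ afterwards. Their \EF-envy towards other slots does not increase.
\end{proof}

\begin{lemma}\label{lem:grow}
If an iteration leaves the set of unhappy agents unchanged, then the set $D$ of the next iteration contains the current one.
\end{lemma}
\begin{proof}
Such an iteration executes Steps 3--5. No inside agent's threshold $t_i$ increases. For a happy agent, this is because $t_i=\theta_i$, which does not increase. An unhappy inside agent keeps her bundle unchanged, since she would have become happy by taking part in Step 3 or by owning $d$.

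Consequently the new acceptability graph contains every edge at an inside agent of the graph $H'$ from Lemma~\ref{lem:mark}. Here we use that $d$ is the only slot in $D$ whose bundle changes, and that it stays acceptable to the agents who mark it.

Since $c\notin S$, we also have $\theta_a(X')\le\theta_a(X)$. As $a$ marks $s$, the new set $S$ contains $(S\setminus\{d\})\cup\{s\}$. Lemma~\ref{lem:mark}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restore}]
Happy agents stay happy, so the execution has at most $k$ phases during which the set of unhappy agents is constant. Within a phase, $D$ only grows, and it is a nonempty proper subset of the slots whenever a transfer is made. While $D$ is constant, each transfer takes a good out of $D$ or brings a chore into it. There are thus at most $(n-1)m$ transfers per phase. Step 2 ends a phase, and every iteration takes polynomial time.

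Now let $k=1$, so that $t_i=\theta_i(X)$ for all $i\ne a$. Let $U$ be the set of slots from which $\sigma(a)$ is reachable. Its complement is the union of the closed sets for which $a$ is an outside agent, so $U$ does not depend on the perfect matching of $H$. In an iteration with a transfer, $U\cap D=\emptyset$, $d\in D$ and $c\in U$.

We claim that $U$ also only grows. Let $\sigma$ be the assignment at Step 5, which is a perfect matching of $H$. Every outside agent $i\ne a$ has
\[
\theta_i(X')\le\max\{\theta_i(X),u_i(X_c)\}\le u_i(X_{\sigma(i)}).
\]
Upper values of slots outside $D$ do not fall. Hence the envy path from $c$ to $\sigma(a)$ consists of arcs of the new graph, and $c$ stays in $U$.

For any other $j\in U$, take a simple path from $j$ to $\sigma(a)$; it avoids $D$. An arc of this path can disappear only if the threshold of the corresponding agent $i\ne a$ rises. In that case $\theta_i(X')=\ell_i(X'_c)$, so she is now adjacent to $c$. Thus $j$ stays in $U$.

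Since $D$ and $U$ both grow and are disjoint at every transfer, no slot serves as $d$ in one iteration and as $c$ in another. Therefore no item is transferred twice.
\end{proof}

\begin{remark}\label{rem:mixed}
Lemma~\ref{lem:interlace} and the proof above remain correct when each item is either a good for all agents or a chore for all agents. In that setting, our definition of happiness allows the removal of one own chore \emph{and} one good of the other bundle. Theorem~\ref{thm:restore} thus extends to such mixed instances, with both fairness and validity measured by this weaker notion, known as $\mathsf{EF}[1,1]$.
\end{remark}

\section{EF1-Reconfiguration for Monotone Valuations}\label{sec:connect}

We now prove Theorem~\ref{thm:connect}. Section~\ref{sec:spare} shows that we may temporarily leave one item unallocated. Section~\ref{sec:pin} uses this freedom to bring the items, one at a time, to their places in a fixed \EF\ division. It relies on a lemma that we prove for goods in Section~\ref{sec:goods} and for chores in Section~\ref{sec:chores}.

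\subsection{Working with a Spare Item}\label{sec:spare}

An \emph{extended path} is a sequence of \EF\ allocations, each leaving at most one item, the \emph{spare}, unallocated. Consecutive allocations differ by a rotation or by one of three \emph{steps} that keep the assignment fixed:
\begin{itemize}
\item \emph{setting aside} an item when there is no spare;
\item \emph{putting} the spare into a slot;
\item \emph{swapping} the spare with an item in a slot.
\end{itemize}

\begin{lemma}\label{lem:spare}
An extended path with $L$ steps between complete allocations can be efficiently converted into a sequence of complete \EF\ allocations, with the same endpoints, that uses rotations and at most $nL$ transfers and exchanges.
\end{lemma}

Let $Y$ be a division with spare $g$ that has an \EF\ assignment. A \emph{completion} of $Y$ is an allocation $(Y[c+g],\sigma)$ such that $\sigma$ is \EF\ for both $Y$ and $Y[c+g]$. We then call $c$ a \emph{host} under $\sigma$. The \emph{host graph} has the hosts as vertices, and joins two of them if they are hosts under a common assignment. Its vertices and edges can be found by bipartite matching.

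\begin{claim}\label{clm:host}
The host graph is nonempty and connected.
\end{claim}
\begin{proof}
\emph{Goods.} Call $r\ge\theta(Y)$ \emph{feasible} if $H(Y,r)$ has a perfect matching. Say that $r$ \emph{covers} $c$ if $r_i\ge\ell_i(Y_c+g)$ for all $i$. The hosts are the slots covered by a feasible vector, and two hosts are adjacent exactly when one feasible vector covers both. An unenvied slot under an \EF\ assignment is a host, so eliminating envy cycles gives a host.

Let $C$ be a component, and suppose that some host $c^*$ lies outside $C$. Take a feasible $r^*$ covering $c^*$ and a perfect matching $\varphi$ of $H(Y,r^*)$. Among feasible vectors covering a slot in $C$, choose $r$ so that $P=\{i:r_i\ge r_i^*\}$ is as large as possible. As $r$ does not cover $c^*$, there is an agent $a\notin P$. Keeping $P$ and $a$ fixed, choose $r$ so that the set $D$ reachable from $\varphi(a)$ in $H(Y,r)$ is as large as possible. Let $\sigma$ be a perfect matching of this graph.

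Since $r_a<r_a^*$, agent $a$ is adjacent to $\varphi(a)$. If $\sigma(a)\in D$, then by Lemma~\ref{lem:reach} we can give her $\varphi(a)$ and raise $r_a$ to $r_a^*$. This enlarges $P$, a contradiction.

So $a$ is an outside agent with $\varphi(a)\in D$. By counting, some inside agent $b$ has $\varphi(b)\notin D$. Eliminate envy cycles among the outside agents, and let $c\notin D$ be a slot that none of them envies. Raise their thresholds to their current utilities. The resulting vector $r'\ge r$ is feasible, and $r'_i\ge v_i(Y_c)$ for all $i$; for inside agents this holds because $D$ is closed. Thus $r'$ covers both $c$ and a slot in $C$, and so $c\in C$.

Now lower the threshold of $b$ to $\max_{j\notin D}v_b(Y_j)$. This is at least $v_b(Y_{\varphi(b)})\ge r_b^*\ge\theta_b(Y)$. The vector is therefore still feasible, still covers $c$, and loses no member of $P$. Inside agents keep all their edges, and $b$ gains one leaving $D$. This contradicts the choice of $r$.

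\emph{Chores.} Use $H=H(Y,\theta(Y))$ and the standard marking. A slot marked by its owner is a host, so Lemma~\ref{lem:mark} gives a host.

Let $c$ be a host under $\sigma$ and $c^*$ a host under $\varphi$, and put $a=\varphi^{-1}(c^*)$. Then $u_a(Y_{c^*}+g)\ge\theta_a(Y)$, so $c^*$ is a host under every perfect matching in which $a$ owns it. The same holds for $c$ and its owner under $\sigma$.

Apply Lemma~\ref{lem:mark} to $\sigma$ with $s=c^*$. Both $d$ and $c$ are hosts under $\sigma'$, since the owner of $c$ either is unchanged or marks $c$. If $d=c^*$, we are done. Otherwise, $\sigma'(a)$ is reachable from $c^*$ in $H$ by Lemma~\ref{lem:reach}(i), and hence also in $H'$. By Lemma~\ref{lem:reach}(ii), $H'$ has a perfect matching in which $a$ owns $c^*$. The owner of $d$ in any perfect matching of $H'$ marks $d$, so $d$ and $c^*$ are adjacent hosts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spare}]
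Completions with the same host differ by rotations, and completions with the same assignment differ by a transfer. By Claim~\ref{clm:host}, any two completions of $Y$ are joined by rotations and at most $n-1$ transfers.

A rotation on the extended path does not change the set of completions. If an item is set aside or put in, the complete endpoint of the step is a completion of the other endpoint. It remains to show that the endpoints of a swap have completions that coincide or differ by an exchange.

Let $\sigma$ be \EF\ for $Y$ and $Y'$, which differ only in that $Y_k=A+g$ and $Y'_k=A+h$. Put $t=\max\{\theta(Y),\theta(Y')\}$ and $H=H(Y,t)\cap H(Y',t)$. We have
\begin{equation}\label{eq:swap}
\max\{\ell_i(A+g),\ell_i(A+h)\}\le v_i(A)\le\min\{u_i(A+g),u_i(A+h)\},
\end{equation}
so $\sigma$ is a perfect matching of $H$.

For goods, eliminate envy cycles with respect to the values $w_{ij}=\min\{v_i(Y_j),v_i(Y'_j)\}$, and let $c$ be a slot that is unenvied for these values. For chores, let each agent $i$ mark a slot whose lower value in $Y$ or $Y'$ is $t_i$. This slot is adjacent to her in $H$, by \eqref{eq:swap} if it is $k$. Use Lemma~\ref{lem:mark} to obtain a slot $c$ marked by its owner. In both cases the new assignment is a perfect matching of $H$.

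If $c\ne k$, this assignment is \EF\ for both $Y[c+h]$ and $Y'[c+g]$, which differ by an exchange. If $c=k$, it is \EF\ for $Y[k+h]=Y'[k+g]$. Indeed, for goods we have $\ell_i(A+g+h)\le w_{ik}$ for all $i$. For chores, the owner $i$ of $k$ has $u_i(A+g+h)\ge\max\{v_i(A+g),v_i(A+h)\}=t_i$.
\end{proof}

\subsection{Pinning the Items}\label{sec:pin}

We first build divisions $F^0,\dots,F^m$ that depend only on the instance, starting from the empty division $F^0$. Given $F=F^{r-1}$ and the next item $g$, choose an \EF\ assignment $\varphi$ of $F$ and a slot $p$ as follows.
\begin{itemize}
\item For goods, eliminate envy cycles and let $p$ be unenvied.
\item For chores, use Lemma~\ref{lem:mark} so that the owner of $p$ marks it in the standard marking.
\end{itemize}
Then $\varphi$ is also \EF\ for $F^r=F[p+g]$. These are the algorithms of \cite{LMMS} and \cite{BSV}.

Fix $r$, and with it $F,g,\varphi,p$. A division $Y$ \emph{extends} $F$ if $Y_j\supseteq F_j$ for all $j$. The items of $F$ are \emph{pinned}, and all others are \emph{free}. A slot is \emph{bare} if it contains no free item.

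\begin{lemma}\label{lem:key}
Let $(Y,\sigma)$ be an \EF\ allocation extending $F$. Each of the following can be done in polynomial time, along an extended path all of whose divisions extend $F$.
\begin{enumerate}[label=(\alph*)]
\item If $Y$ is complete, then by rotations alone we can reach an allocation with a non-bare slot from which any one free item can be set aside.
\item If $x$ is the spare and $y$ is a free item of $B=Y_s$, then in $O(nm)$ steps we can reach one of three outcomes:
\begin{enumerate}[label=(\arabic*)]
\item slot $s$ holds $B+x$, and there is no spare;
\item slot $s$ holds $B+x-y$, and $y$ is the spare;
\item slot $s$ holds $B-y$ and $x$ is the spare, while one step earlier $y$ was the spare.
\end{enumerate}
\item If $g$ is the spare and $p$ is bare, then in $O(n^2m)$ steps we can reach a complete allocation with $g$ in slot $p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:connect}]
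We show how to get from a complete \EF\ allocation extending $F^{r-1}$ to one extending $F^r$.

First we make $g$ the spare. Suppose that it lies in slot $k$, and apply (a). If the slot found is $k$, set $g$ aside. Otherwise set aside a free item $x$ of the slot found, and apply (b) with $s=k$ and $y=g$. In outcomes (2) and (3), stop when $g$ is the spare. In outcome (1), slot $k$ has grown, and we repeat. There are at most $m$ repetitions.

Next we bring $g$ into $p$. If $p$ is bare, apply (c). Otherwise apply (b) with $x=g$, $s=p$, and any free item $y$ of $p$. In outcome (1) we are done. In outcome (2) we are done after putting $y$ into a host. In outcome (3), slot $p$ has shrunk, and we repeat. Again there are at most $m$ repetitions.

Pinning $g$ thus takes $O(nm(n+m))$ steps. Every complete \EF\ allocation extends $F^0$, so it has an extended path of $O(nm^2(n+m))$ steps to an allocation with division $F^m$. Apply Lemma~\ref{lem:spare} to these paths for the two given allocations. Reverse the second sequence, and join the two assignments of $F^m$ by rotations.
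\end{proof}

In the proof of Lemma~\ref{lem:key}, we need to move an item $z$ to another slot $j$ while some item $x$ is the spare. A \emph{relay} does this in three steps: put $x$ into $j$, set $z$ aside, and swap $z$ with $x$. Afterwards $x$ is the spare again.

\subsection{Proof of Lemma~\ref{lem:key} for Goods}\label{sec:goods}

Let $\tau_i=v_i(F_{\varphi(i)})$. Then $\tau_i\ge\theta_i(F)$ and $\tau_i\ge v_i(F_p)$. We work with a vector $0\le\rho\le\tau$ of guaranteed utilities, which is zero except in part (c). For the current division $Y$, put
\[
t=\max\{\theta(Y),\rho\},\qquad H=H(Y,t).
\]
We maintain a perfect matching of $H$.

Agent $i$ marks $\varphi(i)$ if $\theta_i(Y)\le\tau_i$. Otherwise she marks a slot $j$ with $\ell_i(Y_j)=\theta_i(Y)$. In the first case, the pinned items of her marked slot are already worth $\tau_i\ge t_i$ to her. In the second case, $t_i=\theta_i(Y)>\theta_i(F)$, so her marked slot is not bare. This gives two properties.
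\begin{enumerate}[label=(M\arabic*)]
\item A slot marked by $i$ is worth at least $t_i$ to her, even after any one free item is deleted.
\item A bare slot $j$ can be marked only by $\varphi^{-1}(j)$.
\end{enumerate}
By (M2), the slot $d$ returned by Lemma~\ref{lem:mark} can be bare only if $d=s$. In that case its new owner is $\varphi^{-1}(s)$.

\paragraph{Part (a).}
Apply Lemma~\ref{lem:mark} from a non-bare slot. Then $d$ is not bare, and by (M1) any free item of $d$ can be set aside.

\paragraph{Rounds.}
From now on there is a spare. Suppose that $z$ is a free item in a slot other than $c$, and that the assignment $\sigma$ satisfies
\begin{equation}\label{eq:relay}
v_i\bigl((Y-z)_{\sigma(i)}\bigr)\ge\max\{t_i,v_i(Y_c)\}\qquad\text{for all }i.
\end{equation}
Then $z$ can be relayed to $c$. Indeed, every division in the relay extends $Y-z$, and all its lower values for agent $i$ are at most $\max\{t_i,v_i(Y_c)\}$. So $\sigma$ stays \EF\ and gives each agent at least $\rho_i$.

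Fix a slot $s$. A \emph{round at $s$} computes the set $D$ reachable from $s$, and applies Lemma~\ref{lem:mark} to obtain a new assignment and a slot $d$. If $D$ contains all slots or $d$ is bare, the rounds stop. Otherwise, eliminate envy cycles among the outside agents, take a slot $c\notin D$ that none of them envies, and relay a free item $z$ from $d$ to $c$. Condition \eqref{eq:relay} holds by (M1), the choice of $c$, and the fact that $v_i(Y_c)<t_i$ for inside agents.

The last fact also shows that no inside agent's threshold increases. By (M1) and Lemma~\ref{lem:mark}(iii), $D$ does not shrink. Each round takes an item out of $D$, so the rounds stop after at most $nm$ relays.

\paragraph{Part (b).}
Run rounds at $s$, but stop before the relay if $d=s$. Slot $s$ is untouched and is not bare. So at the end, either $d=s$ or $D$ contains all slots. In the latter case, any agent adjacent to $s$ can be made its owner by Lemma~\ref{lem:reach}.

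Suppose first that $d=s$, or that some agent $i$ has $v_i(B-y)\ge t_i$. Then $H(Y-y,t)$ has a perfect matching. Eliminate its envy cycles with respect to $Y-y$, and let $c$ be an unenvied slot of $Y-y$. The resulting assignment is \EF\ for $Y$, so we can adopt it by rotations. If $c=s$, it is also \EF\ after swapping $x$ with $y$, because $\ell_i(B+x-y)\le v_i(B-y)$. This is outcome (2). If $c\ne s$, then \eqref{eq:relay} holds with $z=y$, and relaying $y$ to $c$ gives outcome (3).

In the remaining case, $D$ contains all slots, and
\[
\ell_i(B+x-y)\le v_i(B-y)<t_i\qquad\text{for all }i.
\]
If some agent $i$ values both $B$ and $B+x-y$ at least $t_i$, make her the owner of $s$ and swap $x$ with $y$. This is outcome (2). Otherwise,
\[
\ell_i(B+x)\le\min\{v_i(B),v_i(B+x-y)\}<t_i\qquad\text{for all }i,
\]
so we can put $x$ into $s$. This is outcome (1).

\paragraph{Part (c).}
Starting from $\rho=0$, we raise $\rho_a$ to $\tau_a$ for each agent $a$ in turn. To do so, run rounds at $s=\varphi(a)$ until they stop. If now $t_a\ge\tau_a$, agent $a$ already has utility at least $\tau_a$. Otherwise she is adjacent to $s$, since $v_a(Y_s)\ge\tau_a$. If $D$ contains all slots, we can make her its owner. If $d$ is bare, she owns it already. In every case we can set $\rho_a=\tau_a$ and still have a perfect matching of $H$.

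If any of these rounds chooses $c=p$, the first step of its relay puts $g$ into $p$, and we finish there. Otherwise $p$ is still bare when $\rho=\tau$. Every agent then has utility at least $\tau_i\ge v_i(F_p)$, so we can put $g$ into $p$. In total there are at most $n^2m$ relays. \qed

\subsection{Proof of Lemma~\ref{lem:key} for Chores}\label{sec:chores}

Let $\tau=\theta(F)$. Every division $Y$ extending $F$ has $\theta(Y)\le\tau$. We use $t=\theta(Y)$, $H=H(Y,t)$, and the standard marking. If $c$ is bare, then $i=\varphi^{-1}(c)$ has $u_i(Y_c)\ge\tau_i$, so she is adjacent to $c$.

\begin{claim}\label{clm:relief}
Let $D$ be a closed set, possibly empty, with a non-bare slot outside it. By rotations among the outside agents, we can efficiently reach a perfect matching $\sigma$ of $H$ and find a non-bare slot $c\notin D$ such that every outside agent $i$ satisfies
\[
u_i(Y_{\sigma(i)})\ge\min\{\tau_i,u_i(Y_c)\}.
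\]
In particular, $u_i(Y_{\sigma(i)})\ge\ell_i(Y_c-z)$ for every free item $z\in Y_c$.
\end{claim}
\begin{proof}
Suppose that every non-bare $c\notin D$ has an outside agent $e(c)$ who violates the displayed inequality. For bare $c\notin D$, put $e(c)=\varphi^{-1}(c)$. This agent is adjacent to $c$, so she is outside as well. Iterate $c\mapsto\sigma(e(c))$ from a non-bare slot until a cycle appears, and give each slot $c$ on the cycle to $e(c)$.

This yields a perfect matching of $H$, and no quantity $\min\{\tau_i,u_i(Y_{\sigma(i)})\}$ decreases. If the cycle contains a non-bare slot, one of these quantities increases. Otherwise, let $c$ be the last slot before the cycle. Then $e(c)=e(c')$ for a bare slot $c'$ on the cycle. Since $\varphi$ is a bijection, $c$ is not bare. Hence $i=e(c)$ was below $\tau_i$, and she now reaches it. So one quantity increases in this case too, and the process ends within $n^2$ rotations.

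The last assertion follows from $\ell_i(Y_c-z)\le u_i(Y_c)$ and $\ell_i(Y_c-z)\le\ell_i(F_c)\le\tau_i$.
\end{proof}

\paragraph{Part (a).}
Apply Claim~\ref{clm:relief} with $D=\emptyset$.

\paragraph{Parts (b) and (c).}
For (c), take $x=g$, $s=p$ and $B=F_p$; we must reach outcome (1). In each round, compute the set $D$ reachable from $s$ and apply Lemma~\ref{lem:mark}. If $d=s$, put $x$ into $s$, which is outcome (1). Otherwise, if there is a non-bare slot outside $D$, apply Claim~\ref{clm:relief} and relay a free item $z$ from $c$ to $d$.

This relay preserves \EF. The owner of $d$ marks it, so her upper value stays at least her threshold when $d$ gains one chore. The only lower value that can exceed its value in $Y$ is that of $c$. The claim deals with the outside agents, and each inside agent has $\ell_i(Y_c-z)\le u_i(Y_c)<t_i$. In particular, no inside threshold increases, so $D$ does not shrink by Lemma~\ref{lem:mark}(iii). Each relay brings a chore into $D$, so there are at most $nm$ relays. None of them touches $s$.

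Unless we have finished, we reach a round in which $d\ne s$ and all slots outside $D$ are bare. The outside agents are then exactly the agents $\varphi^{-1}(c)$ with $c\notin D$. Assign them by $\varphi$. Each has upper value at least $\tau_i$, so she stays happy in all the steps below. There are three cases.
\begin{itemize}
\item Some inside agent $i$ has $u_i(B+x)\ge t_i$. She is adjacent to $s$. Make her its owner and put $x$ into $s$, giving outcome (1). In part (c) this case always applies: the agent $i=\varphi^{-1}(p)$ is inside, and $u_i(F_p+g)\ge\ell_i(F_p)=\tau_i$.
\item Otherwise, $\ell_i(B+x-y)\le u_i(B+x)<t_i$ for all inside agents. If one of them has both $u_i(B)\ge t_i$ and $u_i(B+x-y)\ge t_i$, make her the owner of $s$ and swap $x$ with $y$. This gives outcome (2).
\item Otherwise, $\ell_i(B-y)\le\min\{u_i(B),u_i(B+x-y)\}<t_i$ for all inside agents. Since the owner of $d$ marks it, we can relay $y$ from $s$ to $d$. This gives outcome (3). \qed
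\end{itemize}

\section{The Need for Large Operations}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, bundles are indexed by their owners.

(i) Take indices modulo $n$. Agent $i$ holds a bundle $X_i$ of two goods and values each at $1$. She values each good of $X_{i+1}$ at $2$, except that agent $1$ values each good of $X_2$ at $3$. All other values are zero. Only agent $1$ is unhappy.

Suppose that a safe change leads to $Y$ with $Y_j\supseteq X_j$ for some $j$. The lower value of $Y_j$ for agent $j-1$ is at least that of $X_j$, which is at least $2$. So she must still have utility at least $2$. The only goods outside $Y_j$ that she values are in $X_{j-1}$, and hence $Y_{j-1}\supseteq X_{j-1}$. Continuing around the cycle gives $Y=X$, a contradiction.

(ii) We use two large goods and $q=m-2$ small goods, a pattern that also appears in the distance lower bounds of \cite{KPKP}.
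\[
\begin{array}{c|cc|l}
\text{Agent} & \text{Large good} & \text{Small good} & \text{Bundle}\\ \hline
1 & 1 & 0 & \emptyset\\
2 & (q+1)/2 & 1 & \text{both large goods}\\
3 & q & 1 & \text{all small goods}
\end{array}
\]
Only agent $1$ is unhappy. Consider a safe change. If agent $2$ keeps both large goods, then agent $3$ needs all the small goods to stay happy, and nothing changes. So at least one large good changes owner. Suppose that $x$ small goods change owner. Agent $2$ has no \EF-envy towards the bundle of agent $3$, so
\[
(q+1)/2+x\ge q-x-1.
\]
Hence at least $x+1\ge(q+1)/4=(m-1)/4$ items change owner. For $m\ge10$, this rules out every transfer and exchange.

A rotation involving agent $1$ gives the empty bundle to agent $2$ or $3$, who becomes unhappy. The remaining rotation interchanges the bundles of agents $2$ and $3$, and it is safe. It lowers the utility of agent $2$ from $q+1$ to $q$, and it passes the bundle that agent $1$ \EF-envies to agent $3$.
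\end{proof}

\section{Future Directions}

\begin{enumerate}
\item We have not optimized the polynomial in Theorem~\ref{thm:connect}. For fixed $n$, do $O(m)$ transfers and exchanges suffice? In Theorem~\ref{thm:restore}, do $m$ transfers suffice for every $k$?
\item For mixed goods and chores, Remark~\ref{rem:mixed} gives restoration only for $\mathsf{EF}[1,1]$. Does either theorem hold there for \EF?
\item Theorem~\ref{thm:connect} shows that the random walk on \EF\ allocations by transfers, exchanges and rotations is irreducible. For which valuations does it mix rapidly?
\end{enumerate}

\end{document}
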